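# Finite Targets Meet Skewed Noise: An Error Floor for Fenchel Back-Propagation at Every Spacing

Claude

*Autonomous unpublished manuscript*

## Abstract

Fenchel back-propagation trains a network with finite targets, and its update tends to that of back-propagation as a spacing parameter $\beta$ tends to zero. We show that this approximation cannot be made uniform in training time. We study the expected update in continuous time, for ReLU networks, compactly supported continuous input densities, and bounded labels.

Suppose that the data come from a generic network with one hidden layer whose kinks all meet the data, and that a network of the same width is trained. If the third moment of the label noise along one kink has the sign of that unit's output weight, then for every $\beta>0$ and every initialization the excess risk exceeds a constant *independent of $\beta$* at arbitrarily late times. If the signs are opposite at all kinks, the method is locally consistent for small fixed $\beta$. Under right-skewed noise, no width lets the method converge, even up to rescaling, to a uniformly accurate approximation of a target that is not locally concave.

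At any depth, a generic identifiable true network with an adverse kink in its last hidden layer is lost after time $\Theta(\beta^{-2})$. Weight decay of order $\beta^2$ is necessary and sufficient to retain it. Negative and centered targets have the same exponent.

## 1 Introduction

This work concerns the long-term behavior of learning with finite targets. Zach [1] derives a range of inference learning methods from a deeply nested program. For a ReLU network with a linear last layer, the program minimizes $\mathbb E\,\ell(z_L^*)$ subject to

$$z_k^*=\arg\min_{z\ge0}\ \tfrac12\|z\|^2-z^\top a_k,\qquad a_k=W_{k-1}z_{k-1}^*+b_k,\qquad k<L. \tag{1}$$

Linearizing a contrastive surrogate from the top level down gives *Fenchel back-propagation* (Fenchel BP). It computes the targets

$$\bar z_L=z_L^*-\beta_L\ell'(z_L^*),\qquad \bar z_k=\Big[a_k+\tfrac{\beta_k}{\beta_{k+1}}W_k^\top(\bar z_{k+1}-z_{k+1}^*)\Big]_+ \tag{2}$$

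and moves $W_{k-1}$ along $\beta_k^{-1}(\bar z_k-z_k^*)(z_{k-1}^*)^\top$. Corollary 2 of [1] identifies the limit $\beta_k\to0$ with back-propagation (BP). That paper also argues that finite spacings are valid for training, and it leaves their further study open.

A natural strengthening would say that small spacings give a *trained predictor* close to that of BP. We show that this fails, even for a well-specified model initialized at the truth. Rescaling a ReLU unit leaves the predictor unchanged but alters the unit's effective spacing. BP conserves the quantity that fixes this scale. Finite targets make it drift, at a rate set by the third moment of the label noise along the unit's kink. If the drift has the adverse sign, the effective spacing grows until the predictor is affected, however small $\beta$ was. No unusual noise is needed: a binary label is skewed whenever its probability lies in $(0,1)$ and differs from $1/2$.

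| Result | Setting | Rule | Start | Conclusion |
|---|---|---|---|---|
| Prop. 2 | One unit, data chosen for the rule | Any finite difference | Truth | Excess risk reaches a constant |
| Prop. 3 | Any depth, adverse kink | Fenchel BP | Any | Cannot remain near the true network |
| Prop. 4 | One hidden layer, true width, adverse kink | Fenchel BP | Any | $\limsup$ of excess risk is at least a constant |
| Prop. 5 | One hidden layer, any width, two classes of targets | Fenchel BP | Any | No uniformly accurate limit |
| Props. 6, 7 | Identifiable network, adverse kink | Positive, negative, centered | Truth | Failure after time $\Theta(\beta^{-2})$ |

*Table 1: The lower bounds in this work. All concern the expected update in continuous time, and the error levels do not depend on $\beta$. Props. 3–7 use the data assumptions of Section 3, and true networks are assumed generic.*

Earlier analyses of contrastive learning compare updates at fixed parameters. They establish the limit $\beta\to0$ [1, 2, 3] and reduce the bias by centering [4, 5]. The backward pass (2) also appears in the adjoint form of dual propagation [6]. Our results are compatible with these statements and show how far they extend in time. The closest observation known to us is experimental: Kinghorn et al. [7] report that predictive coding networks deteriorate in long runs, attribute this to an imbalance between layers, and counter it by regularization.

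The conservation law for BP is due to Du, Hu and Lee [8]. Its violation has been studied for weight decay and finite steps [9] and for non-homogeneous activations [10]. We borrow the idea of reducing the dynamics to a slow motion along a manifold of minimizers from [11, 12], and that of identifying a network from its kinks from work such as [13]. To our knowledge, the cubic drift caused by finite targets and the resulting bounds are new.

## 2 Finite Targets and Rescaling

We consider fully connected layered networks with scalar output. Hidden unit $j$ has pre-activation $a_j=\sum_iW_{ji}z_i+b_j$ and activation $z_j=[a_j]_+$. The vector $w_j$ collects its incoming weights and its bias. The output is $f_\theta=\sum_jv_jz_j+b_0$, with the sum over the last hidden layer.

The loss is $\psi(f)-yf$, where $\psi$ is $C^2$ and $\psi''$ is positive and bounded. This covers the squared and logistic losses. We write $r=y-\psi'(f_\theta(x))$ for the residual and $\mathcal R(\theta)$ for the excess risk over the Bayes predictor.

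**Definition 1.** A *finite-target rule* is a finite sum

$$P(a,g)=\sum_i\alpha_i[a+\tau_ig]_+,\qquad \sum_i\alpha_i=0,\qquad\sum_i\alpha_i\tau_i=1,$$

with distinct nodes $\tau_i$ and non-zero $\alpha_i$. For spacings $\beta_j>0$, its backward pass is $\delta_j=P(a_j,\beta_jg_j)/\beta_j$. Here $g_j=v_jr$ in the last hidden layer and $g_j=\sum_kW_{kj}\delta_k$ in the others. The *learning flow* $\dot\theta=F(\theta;\beta)$ is

$$\dot W_{ji}=\mathbb E[\delta_jz_i],\quad \dot b_j=\mathbb E[\delta_j],\quad \dot v_j=\mathbb E[rz_j],\quad \dot b_0=\mathbb E[r]. \tag{3}$$

We put $\kappa=\frac16\sum_i\alpha_i\tau_i^3$.

Fenchel BP is the rule $[a+g]_+-[a]_+$, with $\kappa=1/6$. The negative rule $[a]_+-[a-g]_+$ also has $\kappa=1/6$. The centered rule $[a+g/2]_+-[a-g/2]_+$ has $\kappa=1/24$. In all settings below $F$ is locally Lipschitz, so solutions are unique.

For positive numbers $s=(s_j)$, the *rescaling* $s\cdot\theta$ multiplies $w_j$ by $s_j$ and divides the outgoing weights of unit $j$ by $s_j$. It is a diagonal linear map, which we denote by $S$, and it preserves $f_\theta$. The *imbalance* of unit $j$ is

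$$Q_j=\tfrac12\big(\|w_j\|^2-\|\text{outgoing weights of }j\|^2\big).$$

**Proposition 1.** *Every finite-target rule satisfies*

$$F(S\bar\theta;\beta)=S^{-1}F(\bar\theta;\gamma),\qquad\gamma_j=\beta_j/s_j^2. \tag{4}$$

*Moreover, with $q(a,g)=aP(a,g)-g[a]_+$,*

$$\dot Q_j=D_j:=\tfrac1{\beta_j}\mathbb E\,q(a_j,\beta_jg_j),\qquad\int_{\mathbb R}q(a,g)\,da=-\kappa g^3. \tag{5}$$

All proofs are in the appendix. Eq. 4 has an immediate consequence.

**Corollary 1.** *The set of functions $f_\theta$ represented by stationary points of Eq. 3 is the same for all positive spacings.*

The next example shows what the drift in Eq. 5 can do.

**Example 1 (The squared loss learns the median).** Let $x=\pm1$ with equal probability, and let $y$ be an independent exponential variable of mean one. Apply Fenchel BP with the squared loss to $v_1[w_1x]_++v_2[w_2x]_+$, without biases. Start at the Bayes predictor $v_1=v_2=w_1=-w_2=1$. By symmetry $v_1=v_2=v$ and $w_1=-w_2=w$ at all times, and the prediction is $u=vw$. With $h=w/(\beta v)$, the flow is

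$$2\dot v=w\,(1-u),\qquad 2\dot w=v\,H_h(u),\qquad H_h(u)=\mathbb E\,\mathrm{clip}(y-u,[-h,h]). \tag{6}$$

The output layer estimates the mean, while the hidden layer performs Huber estimation [14] with threshold $h$. Their disagreement drives $h$ to zero. For every $\beta>0$ the prediction converges to the median $\ln2$, whereas BP stays at $1$.

Higher-order differences do not remove the problem.

**Proposition 2.** *For every finite-target rule there are a distribution with $x\in\{-1,1\}$ and $\mathbb E[y\mid x]=[x]_+$, and a constant $c>0$, with the following property. Train $v[wx]_+$ with the squared loss from the Bayes predictor $v=w=1$. Then $\sup_t\mathcal R\ge c$ for all sufficiently small $\beta>0$.*

## 3 An Error Floor for Every Spacing

The examples above are built by hand. We now give a general criterion, under the following assumptions for the rest of the paper.

- The input $x\in\mathbb R^d$ has a continuous density $p$ with compact support. Uniform norms refer to this support.
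- The label is bounded, and its conditional law is weakly continuous in $x$.
- $\mathbb E[y\mid x]=\psi'(f^*(x))$ for a continuous function $f^*$.

The noise is $\xi=y-\mathbb E[y\mid x]$. Freezing an on/off pattern $\pi$ of the hidden units turns each $a_j$ into an affine function $a_j^\pi$ of $x$.

**Definition 2.** A parameter is *generic* if its entries are non-zero and, for each $\pi$, no $a_j^\pi$ vanishes identically and no two of them vanish on the same hyperplane. For one hidden layer we also require that no non-empty subset of the vectors $v_j\nabla a_j$ sums to zero.

Let $f^*=f_{\theta^*}$ with $\theta^*$ generic. For a unit $j$ in its last hidden layer put

$$m_j=(v_j^*)^3M(a_j^*),\qquad M(a)=\lim_{h\to0}\tfrac1{2h}\,\mathbb E\big[\xi^3\,\mathbf 1\{|a(x)|\le h\}\big].$$

The kink $\{a_j^*=0\}$ is *adverse* if $m_j>0$.

The limit exists by Lemma 1 in the appendix. Almost every parameter is generic: given the weights and the earlier biases, the conditions on the $a_j^\pi$ exclude only finitely many values of each bias.

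We measure distance up to rescaling by normalizing the hidden biases. If all $s_j=b_j/b_j^*$ are positive, define $\bar\theta$ by $\theta=s\cdot\bar\theta$. Let $U_\varepsilon$ be the set of such $\theta$ with $\|\bar\theta-\theta^*\|<\varepsilon$. This open set contains every rescaling of each of its points.

**Proposition 3.** *Let $f^*=f_{\theta^*}$ be a generic network of any depth with an adverse kink. There is $\varepsilon>0$ such that, for every choice of spacings, no Fenchel BP trajectory stays in $U_\varepsilon$ on an interval $[t_0,\infty)$.*

For one hidden layer the statement becomes global, and the sign condition has a converse.

**Proposition 4.** *Let $f^*=f_{\theta^*}$ be a generic network with one hidden layer, each of whose kinks meets $\{p>0\}$. Train a network of the same width by Fenchel BP.*

*(a) If some $m_j>0$, there is $c>0$ such that for all spacings and all initializations*

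$$\limsup_{t\to\infty}\mathcal R(\theta(t))\ge c.$$

*(b) If all $m_j<0$, there is $C$ such that for every sufficiently small common spacing $\beta$ and every $\theta(0)$ sufficiently close to $\theta^*$,*

$$\mathcal R(\theta(t))\le C\big(\mathcal R(\theta(0))+\beta^2\big)(1+\beta^2t)^{-2/3}.$$

If $\mathbb E[\xi^3\mid x]>0$ everywhere, then $m_j$ has the sign of $v_j^*$. Of the $2^n$ sign patterns of $n$ output weights, exactly one then falls under (b), and all others fall under (a). In case (b) the drift reduces the effective spacings, so the method anneals itself.

We next allow arbitrary width and drop the assumption that $f^*$ is a network. A trajectory with one hidden layer *settles* if $b_0$ and all products $v_jw_j$ converge. This includes convergence of the parameters, and it permits divergence along rescalings. A settling trajectory has a uniform limit $f_\infty$.

**Proposition 5.** *Let $K\subset\{p>0\}$ be compact and convex. Suppose that one of the following holds.*

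*(a) $\mathbb E[\xi^3\mid x]>0$ on $\{p>0\}$, and $f^*$ is not concave on $K$.*

*(b) $d=1$, the labels lie in $\{0,1\}$, the loss is logistic, and $f^*$ changes sign at least twice on $K$.*

*Then there is $\varepsilon>0$, depending only on the distribution, the loss and $K$, such that every settling Fenchel BP trajectory with one hidden layer satisfies $\|f_\infty-f^*\|_\infty\ge\varepsilon$. This holds for all widths, spacings and initializations.*

The concavity exception in (a) is needed, by Prop. 4(b). Case (b) makes no assumption on skewness. Two decision boundaries on a line already prevent Fenchel BP from settling at the correct class probabilities.

## 4 How Long the Approximation Lasts

We now determine the time to failure and the regularization needed to prevent it. Take any finite-target rule with a common spacing $\beta$, and add weight decay of strength $\lambda\beta^2$:

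$$\dot\theta=F(\theta;\beta)-\lambda\beta^2\theta,\qquad\theta(0)=\theta^*. \tag{7}$$

We call $\theta^*$ *identifiable* if the derivatives of $f_\theta$ at $\theta^*$, with respect to all parameters other than the hidden biases, are linearly independent in $L^2(p)$. The networks of Prop. 4 are identifiable (Lemma 3). For deeper networks this is an additional assumption.

**Proposition 6.** *Let $f^*=f_{\theta^*}$ be generic and identifiable, of any depth. There are positive constants $c,C,\lambda_0,\lambda_1$ such that the following hold for each fixed $\lambda\ge0$ and all sufficiently small $\beta$.*

*(a) $\mathcal R(\theta(t))\le C\beta^2$ for $t\le c\beta^{-2}$. If $\lambda\ge\lambda_1$, this bound holds for all $t$.*

*(b) If $\kappa m_j>0$ for a unit of the last hidden layer and $\lambda\le\lambda_0$, then $\mathcal R(\theta(t))\ge c$ for some $t\le C\beta^{-2}$.*

An update bias of order $\beta$ would by itself control the rescaling directions only up to time $\beta^{-1}$. Part (a) extends this to $\beta^{-2}$, and part (b) shows that the exponent is optimal. For one hidden layer we also obtain the constants.

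**Proposition 7.** *Let $\theta^*$ be as in Prop. 4 and balanced, so that $\|w_j^*\|=|v_j^*|$. Suppose that $k=\max_j\kappa m_j/(v_j^*)^2>0$, and put $\lambda_c=\frac{3\sqrt3}2k$.*

*(a) If $\lambda>\lambda_c$, then $\sup_t\mathcal R(\theta(t))=O(\beta^2)$ as $\beta\to0$.*

*(b) If $0\le\lambda<\lambda_c$, then for each sufficiently small fixed $c>0$, the first time $t_c$ at which $\mathcal R=c$ satisfies*

$$\lim_{\beta\to0}\beta^2t_c=T(\lambda):=\int_0^1\frac{s+s^5}{k-\lambda(s^2-s^6)}\,ds.$$

**Remark 1.** Without weight decay, $T(0)=2/(3k)$. For Fenchel BP this is $4\min_{j:m_j>0}(v_j^*)^2/m_j$. The negative rule has the same asymptotic failure time, and the centered rule lasts four times as long.

## 5 Discussion

In the presence of an adverse kink, a small spacing postpones the failure of Fenchel BP, but it leaves an error level that does not shrink with $\beta$. For generic identifiable networks started at the truth, two remedies follow: stop before a small multiple of $\beta^{-2}$, or use weight decay above a suitable multiple of $\beta^2$. Neither order can be improved.

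We have not treated finite samples, finite step sizes or adaptive optimizers, so the results make no prediction about the MNIST experiment in [1]. Prop. 4(a) allows the risk to be small between its late excursions. Prop. 5 concerns uniform error and does not exclude wide networks that remain accurate while their units never settle. Finally, for symmetric noise all $m_j$ vanish, and our criterion does not decide the long-term behavior.

## A Proofs

The positive constants $c,C$ may change between occurrences and never depend on the spacings. Definition 1 gives

$$|P(a,g)|\le C|g|,\qquad P(a,g)=g\mathbf 1\{a>0\}\ \text{ and }\ q(a,g)=0\quad\text{if }|a|>C|g|. \tag{8}$$

The functions $P$ and $q$ are positively homogeneous of degrees one and two.

### A.1 Rescaling and the examples

*Proof of Prop. 1.* Passing from $(\bar\theta,\gamma)$ to $(S\bar\theta,\beta)$ multiplies $a_j,z_j$ by $s_j$ and preserves $r$. By homogeneity and backward induction, it divides $g_j,\delta_j$ by $s_j$. This proves Eq. 4.

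Eq. 3 gives $\dot Q_j=\mathbb E[a_j\delta_j-z_jg_j]=D_j$, and this quantity is unchanged by the same passage. Finally, $q(a,g)=\sum_i\alpha_iq_1(a,\tau_ig)$, where $q_1(a,g)=a[a+g]_+-(a+g)[a]_+$. The function $q_1$ equals $a|a+g|$ for $a$ between $0$ and $-g$ and vanishes elsewhere. Its integral over $a$ is $-g^3/6$. ∎

*Proof for Example 1.* Eq. 6 follows from $[w+g]_+-w-[g-w]_+=\mathrm{clip}(g,[-w,w])$. For $u>0$,

$$H_h(u)=\int_0^h\big(e^{-u-t}-[1-e^{t-u}]_+\big)\,dt.$$

Thus $H_h(\ln2)\ge0$, since $\cosh t\ge1$. Also $H_h(1)$ equals $2e^{-1}\sinh h-h<0$ for $h\le1$, and $-e^{-1-h}<0$ for $h\ge1$. We have

$$2\dot u=w^2(1-u)+\frac u\beta\,\frac{H_h(u)}h,\qquad\frac d{dt}v^2=u(1-u).$$

Hence $u$ remains in $[\ln2,1]$, the solution is global, and $v$ is non-decreasing.

If $v$ were bounded, then $1-u$ would be integrable with a bounded derivative, so $u\to1$. But then $\dot u$ would have a negative limit, which is impossible. Therefore $v\to\infty$ and $w,h\to0$. It follows that $2\dot u=(u/\beta)(2e^{-u}-1)+o(1)$, and so $u\to\ln2$. ∎

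*Proof of Prop. 2.* Let $\tau_*$ be a node of largest modulus, with coefficient $\alpha_*$. Put $\zeta=\operatorname{sign}(\tau_*)(Y-1)$, where $Y$ is exponential of mean one. For $h\ge|\tau_*|$,

$$\mathbb EP(h,-\zeta)=\mathbb EP(-h,\zeta)=\sum_{i:\tau_i\tau_*>0}\alpha_i|\tau_i|e^{-1-h/|\tau_i|}.$$

The first equality uses $[t]_+=t+[-t]_+$. There is $h_0$ such that this sum has the sign of $\alpha_*$ for all $h\ge h_0$.

Let $x=\pm1$ with equal probability and labels $y_\pm$. Take $(y_+,y_-)=(1,\zeta)$ if $\alpha_*>0$, and $(1-\zeta,0)$ otherwise. With $u=vw$ and $h=w/(\beta v)$,

$$2\dot v=w(1-u),\qquad2\dot w=vG(h,u),\qquad G(h,u)=\mathbb EP(h,y_+-u)-\mathbb EP(-h,y_-).$$

The function $G$ is continuous and independent of $\beta$, and $G(h,1)<0$ for $h\ge h_0$. Choose $\varepsilon\in(0,1/4]$ and $c_0>0$ such that $G\le-c_0$ on $[h_0,2h_0]\times[1-\varepsilon,1]$. Let $\beta<1/(2h_0)$ satisfy $12\varepsilon\beta^2h_0^2\le c_0$.

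Suppose that $u>1-\varepsilon$ throughout. Until $h$ reaches $h_0$, we have $u\le1$, and $v^2=u/(\beta h)$ is non-decreasing and bounded. As in Example 1, this cannot continue forever. During the final passage of $h$ from $2h_0$ to $h_0$, we have $3\dot v/v\le-\dot w/w$. Hence $\frac d{dt}\log u\le\frac12\frac d{dt}\log h$ there. This gives $u\le2^{-1/2}<1-\varepsilon$, a contradiction. So $\mathcal R=(1-u)^2/4$ reaches $\varepsilon^2/4$. ∎

### A.2 Estimates near a kink

In Lemmas 1 and 2, $a^\circ$ is either a pre-activation of a generic network or a non-constant affine function. The notation $\bar a\to a^\circ$ means convergence of the defining parameters.

**Lemma 1.** *For $\bar a$ near $a^\circ$ and all $h>0$, $\Pr(|\bar a|\le h)\le Ch$. Let $\nu$ be the surface measure on $\{a^\circ=0\}$ weighted by $p/\|\nabla a^\circ\|$. If $\Phi(t,x)$ is bounded, measurable, continuous in $x$, and zero for large $|t|$, then*

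$$h^{-1}\,\mathbb E\,\Phi(\bar a(x)/h,x)\longrightarrow\iint\Phi(t,x)\,dt\,d\nu(x)\qquad(\bar a\to a^\circ,\ h\to0).$$

*In particular, $M(a^\circ)=\int\mathbb E[\xi^3\mid x]\,d\nu$.*

*Proof.* Split the expectation according to the pattern $\pi$ of the earlier layers. On the cell $\Omega_\pi$, the function $\bar a$ equals the affine function $\bar a^\pi$. If $(a^\circ)^\pi$ is a non-zero constant, this cell contributes nothing for small $h$ and nearby $\bar a$.

Otherwise some coefficient, say that of $x_1$, stays away from zero. Substitute $t=\bar a^\pi(x)/h$ for $x_1$. The contribution becomes

$$\int\Phi(t,x)\,p(x)\,\mathbf 1_{\Omega_\pi}(x)\,|\partial_1\bar a^\pi|^{-1}\,dt\,dx_2\cdots dx_d.$$

The integrand is bounded and has bounded support. For fixed integration variables, $x$ tends to a point of the hyperplane $(a^\circ)^\pi=0$. By genericity, almost every such point lies off the zero sets that bound the cell, so the indicator converges almost everywhere. Dominated convergence gives the limit. The same formula with $\Phi=\mathbf 1\{|t|\le1\}$ gives the probability bound. ∎

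Consider a unit of the last hidden layer, with its index omitted and $v\ne0$. For any $s>0$ put

$$\bar a=a/s,\qquad\bar v=sv,\qquad h=\beta|\bar v|/s^2,\qquad\sigma=\operatorname{sign}v.$$

Write $r=\xi+e(x)$, where $e=\psi'(f^*)-\psi'(f_\theta)$. By homogeneity, the flow (3) satisfies

$$\begin{aligned}D&=|\bar v|h^2A,& A&=h^{-1}\mathbb E\,q(\bar a/h,\sigma r),\\ \dot b&=|v|B,& B&=\mathbb E\,P(\bar a/h,\sigma r).\end{aligned} \tag{9}$$

**Lemma 2.** *(a) As $\bar a\to a^\circ$, $h\to0$ and $\|e\|_\infty\to0$ jointly, $A\to-\kappa\sigma M(a^\circ)$.*

*(b) For Fenchel BP, suppose that $\sigma M(a^\circ)>0$. There are $h_0,c>0$ such that, for $\bar a$ near $a^\circ$ and small $\|e\|_\infty$,*

$$A\le-c\ \text{ if }h\le h_0,\qquad B\ge c\ \text{ if }h\ge h_0/2. \tag{10}$$

*Proof.* (a) The function $q$ is locally Lipschitz and $\xi$ is bounded. By Eq. 8 and Lemma 1, replacing $r$ by $\xi$ changes $A$ by $O(\|e\|_\infty)$. Now apply Lemma 1 to $\Phi(t,x)=\mathbb E[q(t,\sigma\xi)\mid x]$ and use Eq. 5.

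(b) Part (a) provides $h_0$ and the first inequality. Let $J(t,x)=\mathbb E[[t+\sigma\xi]_+\mid x]-[t]_+$. It is non-negative by Jensen's inequality, it is 1-Lipschitz in $t$, and $J(0,x)=\frac12\mathbb E[|\xi|\mid x]$. For $h\ge h_0/2$ we obtain

$$B\ge\mathbb E\big[J(0,x)-2|\bar a(x)|/h_0\big]_+-\|e\|_\infty.$$

Since $M(a^\circ)\ne0$, some point of the kink has $p>0$ and $J(0,x)>0$. The expectation is therefore positive at $a^\circ$, and it is continuous in the parameters. ∎

### A.3 Estimates near the true network

**Lemma 3.** *Let $f^*=f_{\theta^*}$ be generic. For some $\varepsilon_0>0$, the following hold when $\|\bar\theta-\theta^*\|\le\varepsilon_0$.*

*(a) For all positive spacings $\gamma$, the field $F(\bar\theta;\gamma)$ is uniformly bounded, and*

$$\|F(\bar\theta;\gamma)+\nabla\mathcal R(\bar\theta)\|\le C\max_j\gamma_j,\qquad|D_j|\le C\gamma_j^2.$$

*(b) If $\theta^*$ is identifiable, then $c\|\bar\theta-\theta^*\|^2\le\mathcal R\le C\|\nabla\mathcal R(\bar\theta)\|^2$. The networks of Prop. 4 are identifiable.*

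*(c) A bound on $\|\theta\|$, or on $\max_j|Q_j|$, gives a bound on all $|\log s_j|$. For $\varepsilon\le\varepsilon_0$, a solution of Eq. 3 or Eq. 7 continues in $U_\varepsilon$ until $\|\bar\theta-\theta^*\|=\varepsilon$.*

*Proof.* (a) Kinks have probability zero by Lemma 1, so $\mathcal R$ is $C^1$ and its gradient is the expected BP gradient. By Eq. 8, all $g_j,\delta_j$ are bounded uniformly in $\gamma$. If $|a_j|>C\gamma_j$ for every $j$, the backward pass equals that of BP. The complementary event has probability $O(\max_j\gamma_j)$. Likewise, $q(a_j,\gamma_jg_j)$ is $O(\gamma_j^2)$ and is non-zero with probability $O(\gamma_j)$.

(b) Put $\Delta=\bar\theta-\theta^*$, and let $\nabla'$ omit the hidden biases. The patterns at $\bar\theta$ and $\theta^*$ agree outside an event of probability $O(\|\Delta\|)$, and $f_{\bar\theta}-f^*=O(\|\Delta\|)$ uniformly. Hence

$$\nabla'\mathcal R(\bar\theta)=H\Delta+o(\|\Delta\|),\qquad H=\mathbb E\big[\psi''(f^*)\,\nabla'f_{\theta^*}(\nabla'f_{\theta^*})^\top\big]\succ0.$$

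Integration gives $\mathcal R=\frac12\Delta^\top H\Delta+o(\|\Delta\|^2)$, and both bounds follow.

For one hidden layer, a vanishing combination of the derivatives has the form $\sum_j\mathbf 1\{a_j^*>0\}(v_j^*u_j^\top x+t_ja_j^*)+t_0=0$. Compare the two sides of kink $j$ near a point of $\{p>0\}$ on no other kink. This shows $v_j^*u_j^\top x+t_ja_j^*\equiv0$. Since $b_j^*,v_j^*\ne0$, all coefficients vanish.

(c) Put $\chi_j=\log s_j$ and $N(\chi)=\|s\cdot\bar\theta\|^2$. The entries of $\bar\theta$ stay away from zero. The bias of unit $j$ is multiplied by $e^{\chi_j}$, and the factors along a path from $j$ to the output multiply to $e^{-\chi_j}$. Hence $N\ge ce^{2\|\chi\|_\infty/L}$.

Also, $N$ is convex with $\partial_jN=4Q_j$, so $N(\chi)\le N(0)+4\|Q\|_\infty\|\chi\|_1$. This proves both bounds on $\chi$. Finally, Eq. 4 and part (a) give $\frac d{dt}\|\theta\|^2\le2\bar\theta^\top F(\bar\theta;\gamma)\le C$. Thus $\chi$ stays bounded on bounded time intervals. ∎

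Fix a unit of the last hidden layer. For small $\varepsilon$ we have $|vb|\ge\mu:=|v^*b^*|/2$ on $U_\varepsilon$. Then $2Q\ge\mu^2/v^2-v^2$, which gives

$$v^2\ge\phi(Q):=\sqrt{Q^2+\mu^2}-Q. \tag{11}$$

The function $\phi$ is positive and decreasing, and $\phi(Q)\sim2|Q|$ as $Q\to-\infty$.

### A.4 The error floors

*Proof of Prop. 3.* Take an adverse unit and $s=b/b^*$. Choose $\varepsilon$ such that Eqs. 10 and 11 hold on $U_\varepsilon$ and $|\bar v/v^*-1|\le1/3$ there. This choice does not involve the spacings.

Define $s_0$ by $\beta|v^*|/s_0^2=3h_0/4$. Then $s\ge s_0$ implies $h\le h_0$, and $s\le s_0$ implies $h\ge h_0/2$. Suppose that a trajectory stays in $U_\varepsilon$. At $s=s_0$ we have $\dot b>0$, so this level is crossed at most once.

If eventually $s\le s_0$, then $b$ is bounded and $|v|$ stays away from zero. This contradicts $\dot b\ge c|v|$.

If eventually $s\ge s_0$, then $Q$ decreases. By Eq. 11, $h=\beta v^2/|\bar v|$ stays away from zero. Eqs. 9 and 10 now give $Q\to-\infty$. But $Q\ge-v^2/2$ and $v$ is bounded, a contradiction. ∎

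*Proof of Prop. 4(a).* Solutions are global. Indeed, convexity of the loss bounds $\frac12\frac d{dt}(\|v\|^2+b_0^2)=\mathbb E[rf_\theta]$ from above by the excess risk of the zero function. On bounded time intervals, the equations for the $w_j$ then have linear growth.

We claim that for each $\varepsilon>0$, a sufficiently small excess risk forces $\theta\in U_\varepsilon$ after a permutation of the units. Take any sequence with $\mathcal R\to0$. By strict convexity of $\psi$, a subsequence has $f_\theta\to f^*$ almost everywhere on $\{p>0\}$. Write unit $j$ as $\mu_j[\omega_j^\top(x,1)]_+$ with $\|\omega_j\|=1$, and pass to a subsequence on which all $\omega_j$ converge.

On a closed ball in $\{p>0\}$ that avoids the limiting hyperplanes, the functions $f_\theta$ are eventually affine. Hence $f^*$ is affine there, and the gradients converge. Every true kink must therefore be a limiting hyperplane. Since the widths agree, after a permutation $\omega_j\to\pm w_j^*/\|w_j^*\|$.

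Comparing the gradient jumps across kink $j$ gives $\mu_j\to v_j^*\|w_j^*\|$. Let $I$ be the set of units with the minus sign. From $[-a]_+=[a]_+-a$ we obtain $\sum_{j\in I}v_j^*\nabla a_j^*=0$, so $I$ is empty. Then $b_0$ converges too, and $\bar\theta\to\theta^*$. This proves the claim.

For small $\varepsilon$ the permuted copies of $U_\varepsilon$ are open and disjoint. A trajectory whose risk eventually stays below the threshold of the claim would remain in one copy, contrary to Prop. 3. ∎

*Proof of Prop. 4(b).* We argue while the solution lies in $U_\varepsilon$, for a small fixed $\varepsilon$. By Eq. 9 and Lemma 2(a), as long as $\beta/s_j^2$ is small,

$$c\beta^2s_j^{-4}\le\dot Q_j\le C\beta^2s_j^{-4}.$$

Since $2Q_j=s_j^2\|\bar w_j\|^2-\bar v_j^2/s_j^2$ increases, we have $s_j\ge c$. Thus $\beta/s_j^2$ remains small. The quantity $Z_j=1+Q_j(t)-Q_j(0)$ is comparable to $s_j^2$, so $\frac d{dt}Z_j^3$ is comparable to $\beta^2$. Every $s_j^{-2}$ is therefore comparable to $\eta(t)=(1+\beta^2t)^{-1/3}$.

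The output parameters follow the exact gradient. With $G=\nabla\mathcal R(\bar\theta)$, Eq. 4 and Lemma 3 give

$$\begin{aligned}\dot{\mathcal R}&\le-G_{b_0}^2-\sum_js_j^2G_{v_j}^2-\sum_js_j^{-2}\big(\|G_{w_j}\|^2-C\beta\eta\|G_{w_j}\|\big)\\&\le-c\eta\mathcal R+C\beta^2\eta^3.\end{aligned}$$

Since $\dot\eta=-\beta^2\eta^4/3$, the ratio $Y=\mathcal R/\eta^2$ satisfies $\dot Y\le\eta(-cY/2+C\beta^2)$ for small $\beta$. Hence $Y\le C(\mathcal R(\theta(0))+\beta^2)$. By Lemma 3(b, c), the solution never leaves $U_\varepsilon$. ∎

*Proof of Prop. 5.* We first find a compact set $K'\subset K$ with two properties:

1. $M(a)>0$ for every non-constant affine $a$ whose zero set meets $K'$.
2. Every network with one hidden layer that is uniformly close enough to $f^*$ has a non-constant unit with positive output weight whose kink meets $K'$.

In case (a), take $K'=K$. A network without such a unit is concave on $K$, and $f^*$ has positive uniform distance from the concave functions on $K$.

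In case (b), exchanging the labels and negating the output is a symmetry of the flow. We may therefore assume that there are $x_1<x_2<x_3$ in $K$ and $\rho>0$ with $f^*(x_2)\le-3\rho$ and $f^*(x_1),f^*(x_3)\ge3\rho$. Take $K'=\{x\in K:f^*(x)\le-\rho\}$. There the class probability $u$ is below $1/2$, so $\mathbb E[\xi^3\mid x]=u(1-u)(1-2u)>0$. If a network is within $\rho$ of $f^*$, its leftmost minimizer on $[x_1,x_3]$ is interior and lies in $K'$. The slope increases strictly at this point, which gives the required unit.

The affine functions with unit gradient whose zero set meets $K'$ form a compact family. Cover it by finitely many open neighborhoods from Lemma 2(b), with $\sigma=1$. Choose $\varepsilon$ so small that $\|f-f^*\|_\infty<\varepsilon$ ensures property 2 and the required bound on $e$ for all these neighborhoods.

Suppose that a trajectory settles with $\|f_\infty-f^*\|_\infty<\varepsilon$. Take a unit as in property 2, and let $s=\|\nabla a\|$. Then $\bar v$ converges to a positive number and $\bar b=b/s$ converges. Eventually $\bar a$ stays in one of the neighborhoods, so Eq. 10 holds with its constants. Moreover,

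$$Q=\frac{\bar v}2\Big(\frac{\beta(1+\bar b^2)}h-\frac h\beta\Big). \tag{12}$$

At late times, every value of $Q$ at $h=h_0/2$ exceeds every value at $h=h_0$. Since $Q$ decreases while $h\le h_0$, the variable $h$ cannot pass from $h_0$ to $h_0/2$. So eventually either $h\le h_0$ always, or $h\ge h_0/2$ always.

In the first case, Eq. 12 and the decrease of $Q$ keep $h$ away from zero. Then $Q\to-\infty$ by Eq. 9, contradicting Eq. 12. In the second case $s$ is bounded, so $b=s\bar b$ is bounded and $v$ stays away from zero. This contradicts $\dot b\ge cv$. ∎

### A.5 The time to failure

Under Eq. 7 we have $\dot Q_j=D_j-2\lambda\beta^2Q_j$.

**Lemma 4.** *Let $f^*=f_{\theta^*}$ be generic, and fix a unit of the last hidden layer with $\kappa m>0$. There are $\varepsilon\in(0,\varepsilon_0]$ and $\gamma_0,c_1>0$, independent of $\beta$ and $\lambda$, with the following property. Suppose that at time $t_0$ we have $\theta\in U_\varepsilon$, $Q=Q_0$, and*

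$$\beta v^2<\gamma_0/2,\qquad\beta Q_0\le\gamma_0/2,\qquad c_1\phi(Q_0)\ge2\lambda.$$

*Then $\|\bar\theta-\theta^*\|$ reaches $\varepsilon$ by time $t_0+\beta^{-2}V(Q_0)$, where*

$$V(Q_0)=\frac2{c_1}\int_{-\infty}^{Q_0}\phi(Q)^{-2}\,dQ<\infty.$$

*Proof.* By Eq. 9, $D=\beta^2v^4A/|\bar v|$ and $h=\beta v^2/|\bar v|$. Lemma 2(a) provides $\gamma_0,c_1$ such that $D\le-c_1\beta^2v^4$ whenever $\beta v^2\le\gamma_0$ and $\bar\theta$ is near $\theta^*$. On $U_\varepsilon$ we also have

$$\tfrac d{dt}v^2\le2\bar v\,\mathbb E\big[e\,[\bar a]_+\big]\le C_1\varepsilon.$$

Shrink $\varepsilon$ so that $C_1\varepsilon<c_1\gamma_0^2/16$.

While $\theta\in U_\varepsilon$, $\beta v^2\le\gamma_0$ and $Q\le Q_0$, Eq. 11 and $-2Q\le v^2$ give

$$\dot Q\le-c_1\beta^2v^4+\lambda\beta^2v^2\le-\tfrac{c_1}2\beta^2v^4\le-\tfrac{c_1}2\beta^2\phi(Q)^2. \tag{13}$$

In particular, $Q\le Q_0$ persists.

Suppose that $\beta v^2$ reaches $\gamma_0$ before the exit from $U_\varepsilon$. Its final passage from $\gamma_0/2$ to $\gamma_0$ takes time at least $\gamma_0/(2\beta C_1\varepsilon)$. During this passage $\dot Q\le-c_1\gamma_0^2/8$, so $Q$ drops by more than $\gamma_0/\beta$. At its end $Q<-\gamma_0/(2\beta)=-v^2/2$, which is impossible.

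Thus Eq. 13 holds until the exit. Integrating it and applying Lemma 3(c) proves the lemma. ∎

*Proof of Prop. 6.* Fix $\rho>\|Q(\theta^*)\|_\infty$ and let $\lambda\beta\le1$. While $\theta\in U_{\varepsilon_0}$ and $\|Q\|_\infty\le\rho$, the scales lie in a compact set by Lemma 3(c). Eq. 4 and Lemma 3(a, b) then give $\dot\theta=-\nabla\mathcal R+O(\beta)$ and $\dot{\mathcal R}\le-c\mathcal R+C\beta^2$, with constants depending on $\rho$. For small $\beta$, the solution therefore stays in $U_{\varepsilon_0}$ and satisfies

$$\mathcal R\le C_\rho\beta^2,\qquad\|\bar\theta-\theta^*\|\le C_\rho\beta,\qquad|D_j|\le C_\rho\beta^2 \tag{14}$$

as long as $\|Q\|_\infty\le\rho$.

Take $\rho=1+\|Q(\theta^*)\|_\infty$. Each $|Q_j|$ grows at rate at most $\beta^2(C_\rho-2\lambda|Q_j|)$. It cannot reach $\rho$ before time $1/(C_\rho\beta^2)$, and it never does if $2\lambda\rho>C_\rho$. This proves (a).

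For (b), apply Lemma 4 at $t_0=0$ with $\lambda_0=c_1\phi(Q_j(\theta^*))/2$. At the exit, $\mathcal R\ge c\varepsilon^2$ by Lemma 3(b). ∎

*Proof of Prop. 7.* As long as $Q$ stays in a fixed bounded set, Eqs. 9 and 14 and Lemma 2(a) give

$$\beta^{-2}\dot Q_j=-\kappa m_js_j^{-4}-2\lambda Q_j+o(1),\qquad Q_j=\tfrac12(v_j^*)^2(s_j^2-s_j^{-2})+o(1),$$

uniformly as $\beta\to0$. The map $s\mapsto s^2-s^{-2}$ is a diffeomorphism from $(0,\infty)$ onto $\mathbb R$. In the slow time $t'=\beta^2t$, each $Q_j$ thus solves a locally Lipschitz equation up to a uniformly small error. Written in terms of $s_j$, the limiting equation is

$$(s_j+s_j^5)\frac{ds_j}{dt'}=\lambda(s_j^2-s_j^6)-k_j,\qquad s_j(0)=1,\qquad k_j=\frac{\kappa m_j}{(v_j^*)^2}. \tag{15}$$

The maximum of $s^2-s^6$ is $2/(3\sqrt3)$, attained at $s=3^{-1/4}<1$.

If $\lambda>\lambda_c$, the right side of Eq. 15 is positive at $3^{-1/4}$ and negative at a sufficiently large $s$, for every $j$. For small $\beta$, the true vector $Q$ cannot cross the faces of the corresponding box. Eq. 14 then holds forever, proving (a).

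If $\lambda<\lambda_c$, no solution of Eq. 15 reaches $+\infty$ in finite time. By comparison, a unit with $k_j=k$ is the first to reach zero, and it does so at time $T(\lambda)$. Fix $T'<T(\lambda)$. Gronwall's inequality gives convergence to Eq. 15 on $[0,T']$, and Eq. 14 holds there. Hence $\liminf\beta^2t_c\ge T'$.

As $T'\uparrow T(\lambda)$, the limiting imbalance $Q_j(T')$ of that unit tends to $-\infty$. For $T'$ close to $T(\lambda)$ and small $\beta$, Lemma 4 therefore applies at time $T'/\beta^2$. Take $c$ below the lower bound that Lemma 3(b) gives for the risk at the exit. Then $\limsup\beta^2t_c\le T'+V(Q_j(T'))$. Since $V(Q)\to0$ as $Q\to-\infty$, letting $T'\uparrow T(\lambda)$ proves (b). ∎
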